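# New limits of enumerative biclustering: three-way data and coherent values

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIn-Close_CVC enumerates all maximal biclusters with constant values on columns and at least $minRow$ rows, in time linear in their number and polynomial in the input size. This paper studies how far that guarantee extends. For three-way data, even binary data, we prove that no algorithm attains it unless the Strong Exponential Time Hypothesis fails. In particular, frequent triadic concepts cannot then be listed with polynomial delay. For perturbed biclusters with coherent values, the one case in which the RIn-Close family lacks the guarantee, we prove that a combinatorial algorithm attaining it would refute the combinatorial clique hypothesis. For order-preserving submatrices, we show that the guarantee is attainable.

## 1. Introduction

Veroneze and Von Zuben [1] ask four things of an enumerative biclustering algorithm. It should be:

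1. *Efficient*: for a fixed $c$, it takes time $O((q+1)S^c)$, where $S$ is the input size and $q$ is the number of solutions.
2. *Complete*: no maximal bicluster is missed.
3. *Correct*: every output meets the consistency criterion.
4. *Non-redundant*: every output is maximal and appears once.

They obtain all four for biclusters with constant values on columns (CVC), for any minimum number of rows $minRow$. They also observe that biclusters with coherent values (CHV) and order-preserving submatrices (OPSM) can be mined from CVC biclusters. For perturbed CHV biclusters, however, the resulting algorithm is not efficient [2]. No efficient algorithm is known for triadic concepts either. These are the three-way analogue of formal concepts, and they underlie one of the competitors examined in [1].

### 1.1. Contributions

- **Three-way data (Theorem 1).** Under the Strong Exponential Time Hypothesis (SETH), no algorithm efficiently enumerates the triadic concepts with at least $minRow$ objects. Time $(q+1)^{1+\gamma}S^c$ is already impossible for some $\gamma=\Omega(1/\log c)$.
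- **Coherent values (Theorem 2).** One call to an efficient CHV enumerator detects $\ell$-cliques in time $O(N^{\ell-1/2})$, for a suitable constant $\ell$. Under the combinatorial clique hypothesis, no combinatorial algorithm therefore has the four properties for perturbed CHV biclusters.
- **Order preservation (Proposition 1).** Maximal OPSMs can be listed with polynomial delay and polynomial memory.

Both lower bounds use the parameter $minRow$. Theorem 2, unlike Theorem 1, does not exclude algebraic algorithms.

### 1.2. Structure of the paper

Section 2 gives definitions, and Section 3 discusses earlier work. Section 4 collects the tools shared by the two reductions. Sections 5, 6 and 7 treat triadic concepts, CHV biclusters and OPSMs. Section 8 concludes.

## 2. Biclustering

Let $\mathbf A_{n\times m}$ be a numerical matrix, and let $(I,J)$ be its submatrix with rows $I$ and columns $J$.

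**Definition 2.1 (CHV bicluster [2, 3]).** $(I,J)$ is a *CHV bicluster* with perturbation $\epsilon$ if
$$|a_{ij}-a_{il}-a_{kj}+a_{kl}|\le\epsilon\qquad\forall i,k\in I,\ \forall j,l\in J.$$
A $2\times2$ submatrix that violates this inequality is a *conflict*.

**Definition 2.2 (OPSM [4]).** $(I,J)$ is an *OPSM* if some ordering of $J$ makes every row of $I$ non-decreasing.

A bicluster is *maximal* if no row or column can be added to it.

**Definition 2.3 (Triadic concept [5]).** Consider a binary array indexed by objects $X$, attributes $Y_1$ and conditions $Y_2$. A *triadic concept* is a maximal all-ones box $I\times J_1\times J_2$.

In each case, the task is to list the maximal solutions with $|I|\ge minRow$, and $q$ is their number. An algorithm with polynomial delay is efficient.

We use two hypotheses.

- **SETH** [6]: there is no $\delta>0$ such that, for every $k$, $k$-SAT on $v$ variables is solvable in time $O(2^{(1-\delta)v})$.
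- **Combinatorial clique hypothesis** [7]: for no $\ell\ge3$ and $\delta>0$ does a combinatorial algorithm detect an $\ell$-clique in an $N$-vertex graph in time $O(N^{\ell-\delta})$.

As usual, "combinatorial" is an informal restriction that excludes fast matrix multiplication and related algebraic methods. Backtracking, closure operators, canonicity tests and symbol tables all fall within it.

## 3. Related works

CHV biclusters, also called pClusters, are mined by pCluster [3], MaPle [8] and RIn-Close_CHV [2]. The perfect case $\epsilon=0$ has an efficient algorithm [2]. Triadic concepts are mined by TRIAS [9] and Data-Peeler [10], and have been applied to numerical biclustering [11]. To our knowledge, efficiency was open for perturbed CHV biclusters and for triadic concepts.

The threshold $minRow$ does not make either problem intractable. If columns (or attributes) are inserted one at a time, the new solutions inside an old one form an instance of CVC (or formal concept) enumeration with at most $q$ solutions. The standard scheme of [12, 13] then takes time quadratic in $q$. The question is thus whether the dependence on $q$ can be linear.

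The closest work concerns minimal transversals of hypergraphs. Kobayashi, Kurita and Wasa [14] ruled out output-polynomial enumeration under the Exponential Time Hypothesis. Mary [15] adapted their construction to rule out polynomial delay for rank four under SETH, and left rank three open. These results allow arbitrary hyperedges. Triadic concepts correspond to *tripartite* hypergraphs of rank three, and CHV conflicts must come from the entries of a single matrix. We borrow from [14] the idea of absorbing many near-solutions into few large solutions by means of an algebraic code.

| Pattern, with $minRow$ | Efficient enumeration | Source |
|---|---|---|
| CVC, perfect CHV | yes | [1, 2] |
| OPSM | yes | Proposition 1 |
| Perturbed CHV | not combinatorially, under the clique hypothesis | Theorem 2 |
| Triadic concepts | no, under SETH | Theorem 1 |

## 4. Principles of the reductions

The rows, columns or conditions of our instances are grouped into *nodes*. A node *holds* some variables and has one element for each assignment to them. In a solution, a node is *live* if the solution contains one of its elements, and *dead* otherwise.

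A solution with no dead node will solve the source problem. The task is to keep all other solutions few. For this, values are encoded as points of the plane, and certain nodes, the *watchers* of a variable, are identified with slopes. When exactly one watcher is dead, all points on a line of its slope merge into one solution.

**Lemma 4.1.** For $s\ge2$ and $N\ge5s^5$, one can compute in polynomial time a set $P$ of $N$ points in $\{1,\dots,M\}^2$, with $M\le10s^3N^{3/4}$, whose incidence graph with the lines of slopes $1,\dots,s$ has no cycle of length at most 8. At most $2sM$ lines of each slope meet the grid.

*Proof.* The last claim follows by counting intercepts. Put $M=\lceil(18s^3N)^{3/4}\rceil$ and $\lambda=\lfloor M^{1/3}/(3s^2)\rfloor$. Then $\lambda\ge1$ and $N\le\lambda M/(3s)$. Add points greedily, keeping at most $\lambda$ on each line.

Fewer than $M^2/3$ points are already chosen. Full lines cover at most $(sN/\lambda)M\le M^2/3$ points. A point closes a short cycle only if it is the intersection of two lines at distance at most 6 in the current incidence graph. There are at most $2s^2M\cdot3(s\lambda)^3<M^2/3$ such pairs. Some point is therefore always available. ∎

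**Lemma 4.2.** Let $A,B\subseteq P$ have at least two points each. Suppose that every $a\in A$ and $b\in B$ are equal or lie on a common line of slope in $\{1,\dots,s\}$. Then $A\cup B$ lies on one such line.

*Proof.* Take distinct $a,a'\in A$. If they shared no line, two points of $B$ would give two paths of length 4 between them, and hence a short cycle. So they share a line $L$. A point of $B$ outside $L$ would give a 6-cycle, so $B\subseteq L$. By symmetry, $A\subseteq L$. ∎

The next lemma is the sampling trick familiar from [16].

**Lemma 4.3.** Let $2^{i-1}\le\kappa<2^i$. If $\kappa$ items are selected independently, each with probability $2^{-i}$, then exactly one is selected with probability at least $1/6$.

*Proof.* We have $\kappa2^{-i}(1-2^{-i})^{\kappa-1}\ge1/(2e)$. ∎

## 5. Triadic concepts

Fix $c\ge2$. Choose the least $t\ge2$ with $t\ge400gc$, where $g=\lfloor\log_2t\rfloor+1$. Then $g=O(\log c)$. Let $N\ge(21t^4)^{100g}$ be a constant power of two, and take $P$ from Lemma 4.1 with $t$ slopes. None of these constants depends on the clause width.

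Consider a $k$-CNF formula on $v$ variables with no empty clause. Adding a constant number of unused variables makes all the divisions below exact. Group the variables into *symbols* of $\log_2N$ bits, and identify the values of a symbol with $P$.

**Attributes and conditions.** Each of the two sides $Y_1,Y_2$ consists of $t$ nodes, numbered $1,\dots,t$. Divide the symbols equally among the $2t$ nodes. Divide the symbols of each node equally among levels $i=1,\dots,g$, and those of level $i$ equally among all maps $\chi:\{1,\dots,t\}\to\{1,\dots,2^i\}$. The watchers of a symbol assigned to $\chi$ are the nodes $\chi^{-1}(1)$ of the *opposite* side.

**Objects.** For each clause, create one object for each assignment to the symbols it touches that satisfies it. Let $minRow$ be the number of clauses.

**Entries.** The entry $(x,f_1,f_2)$ is zero exactly when, for some $j\in\{1,2\}$, the elements $x$ and $f_j$ give distinct points to a common symbol and one of the following holds:

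- the slope between the two points is not the number of a watcher of that symbol;
- that slope is the number of the node of $f_{3-j}$.

The array has size $S=v^{O(k)}2^{v/t}$.

**Lemma 5.1.** The formula is satisfiable if and only if some concept with at least $minRow$ objects has no dead node. The number of concepts with a dead node is $O(2^{(1-1/(100g))v})$.

*Proof.* At most two concepts have $J_1$ or $J_2$ empty. Consider any other concept. For each symbol, write $a\sim b$ if the points $a,b$ are equal or their slope is a dead watcher of that symbol. The box is all ones exactly when $x\sim f$ on every common symbol, for all $x\in I$ and $f\in J_1\cup J_2$.

Suppose that no node is dead. Then $\sim$ is equality. One element from each node defines an assignment with which every object of $I$ agrees. Each clause thus contributes at most one object, so $|I|\ge minRow$ means that the assignment satisfies the formula. Conversely, a satisfying assignment gives an all-ones box with $minRow$ objects and no dead node, and this box extends to a concept.

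Now fix a nonempty set of dead nodes. Adding an element to a live node does not change $\sim$. By maximality, the elements taken from a live node form a product of nonempty sets $B$, one for each of its symbols. Here $B$ consists of the points related to every point of $A$, where $A$ is the set of values that objects of $I$ give to the symbol. These products determine $J_1$ and $J_2$, and hence $I$.

By Lemma 4.2, $B$ is $P$, the set of points related to one point, a single point, or the intersection of $P$ with a line. This leaves at most $(t+3)N\le21t^4N$ choices. If the symbol has exactly one dead watcher, then $B$ is $P$ or a line of that slope, which leaves at most $21t^4N^{3/4}$ choices.

Some side has a dead node. By Lemma 4.3, at least a fraction $1/(6g)$ of the symbols of the other side have exactly one dead watcher. This is a fraction $1/(12g)$ of all symbols. Since $21t^4\le N^{1/(100g)}$, the number of concepts is at most
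$$2^{v\left(1-\frac1{48g}+\frac1{100g}\right)}\le2^{v\left(1-\frac1{100g}\right)}.$$
There are only constantly many sets of dead nodes. ∎

**Theorem 1.** *Assume SETH. For every $c\ge2$ there is $\gamma=\Omega(1/\log c)$ such that no algorithm lists the triadic concepts with at least $minRow$ objects in time $O((q+1)^{1+\gamma}S^c)$. In particular, no algorithm for this problem is efficient or has polynomial delay.*

*Proof.* Put $\gamma=1/(400g)$. If the formula is unsatisfiable, Lemma 5.1 shows that such an algorithm stops within time
$$v^{O(kc)}\,2^{v\left[(1-\frac1{100g})(1+\gamma)+\frac ct\right]}\le v^{O(kc)}\,2^{v\left(1-\frac1{200g}\right)}.$$
Run it for that long. Answer "satisfiable" if it has not stopped, or if it has output a concept with no dead node. This decides $k$-SAT, and $g$ is independent of $k$. ∎

## 6. Biclusters with coherent values

In a three-way array, any node can control any pair of the other two modes. A matrix has no such freedom, so watchers must act through auxiliary nodes. These nodes can also be dead, so we attach to each of them variables whose values cease to matter when it is.

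Fix $c\ge1$. We reduce from finding an $\ell$-clique in an $\ell$-partite graph with parts of size $N$. Each part is a *variable*. All $O(\cdot)$ bounds refer to $N\to\infty$ unless stated otherwise.

### 6.1. Variables and nodes

Choose a multiple $K$ of 7 with $K\ge400g(8c+1)$, where $d=38K^3$ and $g=\lceil\log_2d\rceil$. Let $w$ be a sufficiently large multiple of $g$, and put
$$b=2K^2w,\qquad F=Kb,\qquad t=F^{21}.$$
Note that $dw=19F$.

There are $F$ *planar* variables, forming $K$ blocks of size $b$. The blocks are divided equally into classes indexed by $\mathbb Z_7$. The variables of each class are divided equally into levels $1,\dots,g$. The values of a planar variable are identified with the set $P$ of Lemma 4.1, with $N$ points and $t$ slopes. All other variables come in disjoint *bundles* of $w$ variables.

**Guards and gadgets.** Apply Lemma 4.1 again to obtain a set $G$ of $t$ points with $7F$ slopes. Each point of $G$ is a column node, called a *guard*. Guards are numbered $1,\dots,t$, so they also serve as the slopes for $P$.

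Give each planar variable $p$ seven of the slopes of $G$: three pairs, each with one slope labelled positive and one labelled negative, and one further slope. The lines meeting $G$ define the following *gadget nodes*, each holding only $p$.

- Each line $a$ with one of the six paired slopes is a row node, called an *anchor*. Its sign is the label of its slope.
- Each anchor $a$ has a column node $y_a$ of the same sign, called its *tie*.
- Each line with the seventh slope is a positive column node, called a *pin*.

As a function of $F$, the number of gadget nodes is $O(F^5t^{3/4})=o(t)$.

**Bundles.** Each guard holds one bundle of its own, of which it is the *owner*. Each gadget node *controls* $d$ further bundles, which it does not hold. This determines the constant $\ell$. We select distinct guards for the following roles.

- Each controlled bundle has a *centre*, which holds it.
- Call a *group* either one controlled bundle or one part of a fixed partition of the owned bundles into sets of $2K^2$. For each ordered pair of blocks and each group, a *checker* holds the two blocks and the group.

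These roles use $t/2+o(t)$ guards, so there are enough when $w$ is large.

**Remaining nodes.** Each bundle has a row node holding it, its *hub*. Each pair of bundles has a row node holding both, a *test*. Each anchor $a$ has a single column $x_a$, its *switch*. Each guard, tie or pin $z$ has a single *fixed row* $o_z$.

Every node holds at most $4b$ variables, and every two variables are held by a common node.

**Watchers.** For any $i,j\in\mathbb Z_7$ there is $k$ with $i-k,\,j-k\in\{1,2,4\}$. Assign such a class $k$ to each checker whose blocks have classes $i,j$. Assign class 0 to the other guards. A guard watches each level-$i$ variable of its class independently with probability $2^{-i}$.

Fix a nonempty set of fewer than $d$ guards. By Lemma 4.3 and the Chernoff bound, at least $F/(84g)$ variables have exactly one watcher in this set, except with probability $e^{-F/(336g)}$. There are at most $F^{21d}$ such sets. For large $w$, we may therefore fix one outcome that works for all of them.

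Finally, if a guard holds a bundle controlled by a gadget node of $p$, remove it from the watchers of $p$. We obtain:

- **(W1)** For each nonempty set of fewer than $d$ guards, at least $F/(84g)-d$ variables have exactly one watcher in the set.
- **(W2)** No guard watches a variable that it holds. No two guards each watch a variable held by the other.

Property (W2) holds because $\{1,2,4\}$ contains neither 0 nor a pair of opposite residues.

If $\mu$ watches $p$, the six anchors of $p$ through $\mu$ are the *anchors of $\mu$*. They form three pairs. A pair is *available* for an anchor $r\not\ni\mu$ of $p$ if neither of its anchors shares a guard with $r$. Since $G$ has no 6-cycle, at least two of the three pairs are available.

### 6.2. Entries

Write $f(r)$ for the entry in column $f$ and row $r$. We apply the name of a node also to its elements.

Suppose that $r$ and $f$ both hold $p$. The row *deviates along $\mu$* from the column if their points satisfy $r_p-f_p=u(1,\mu)$, where $u\ne0$ and $\mu$ watches $p$. It is on the *right* if $u>0$ and on the *left* if $u<0$. If the points neither coincide nor deviate, the entry is *forbidden*.

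A row and a column *mismatch* on a common bundle if they give it different values. An entry where a row mismatches the owner of that bundle is also forbidden.

Put $\beta=100.1$ and $\epsilon=3\beta$. Each remaining entry is a base value plus a small correction. Unlisted base values are zero. When the row is an anchor, $\sigma=\pm1$ denotes its sign.

**A guard $\nu$** has the following values.

- (G1) It has $\beta\sigma$ on its anchors.
- (G2) If it is a checker, it has $-51\sigma$ on any anchor of a guard $\mu$ that deviates from it along $\mu$.
- (G3) Suppose that it holds a bundle controlled by $z$, of sign $\sigma_z$. It has $80\sigma_z$ on mismatching elements of that bundle's hub and, if it is the centre, on tests that mismatch on the bundle. If $z$ is an anchor, it has $-35\sigma_z$ on $z$. Otherwise it has $-124\sigma_z$ on $o_z$, and also $-25\sigma_z$ on $a$ if $z=y_a$. Rule (G2) takes precedence.
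- (G4) It has $77$ on the hub of its own bundle and $-74$ on $o_\nu$. If it holds the bundle owned by $\nu'\ne\nu$, it has $-77$ on mismatching elements of that hub and $74$ on $o_{\nu'}$.

**A switch $x_a$** has $95\sigma_a$ on $a$. It has $-95\sigma_a$ on all hubs and tests that hold a bundle controlled by $a$.

**A pin $L$** has $98$ on $o_L$ and $25\sigma$ on all anchors, with these exceptions in its own variable:

- An anchor of $\mu$ that deviates along $\mu$ gets $-65\sigma$ if $\mu\in L$, and $-51\sigma$ if $\mu\notin L$.
- In all other cases, an anchor of some $\mu\in L$ gets $-40\sigma$.

**A positive tie $y_a$** has $98$ on its own fixed row and $0$ on those of the other positive ties of its variable. It has $-30\sigma_z$ on $o_z$ for every other tie or pin $z$. It has $25\sigma$ on all anchors, with these exceptions in its own variable:

| Position of $r$ | Node of $r$ | Value |
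|---|---|---|
| coincides | $a$ | $-\beta$ |
| deviates along $\mu\in a$ | $a$ | $-\beta$ on the left, $-51$ on the right |
| deviates along $\mu\in a$ | a negative anchor of $\mu$ | $51$ |
| deviates along $\mu\in a$ | not through $\mu$, and the pair of $\mu$ containing $a$ is available for it | $68$ on the left, $\beta$ on the right |
| deviates along $\mu\notin a$ | in a pair of $\mu$ available for $a$ | $-51\sigma$ |
| deviates along $\mu\notin a$ | $a$, or a negative anchor not through $\mu$ | $-68$ |

The nodes in the fourth line are *tied* by $y_a$ along $\mu$. A **negative tie** is the mirror image: exchange positive with negative and left with right, and negate the values. In particular, it also has the values $25\sigma$ and $-30\sigma_z$.

**Corrections.** Put $\eta=1/(2M)$ and $\delta=1/(300t^2M)$, where $M$ is the grid size of $P$. A guard $\nu$ adds $\delta(\nu^2x-2\nu y)$ on each row with point $(x,y)$ in a variable it watches. A tie adds $\delta u(\eta-\mu^2)$ to a value $\pm\beta$ when the row deviates by $u(1,\mu)$. Every correction has magnitude at most $0.01$.

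### 6.3. The conflicts

The *links* of a bundle join its owner or centre to its hub and tests, and join its hub to the checkers holding it. In a set of rows and columns, an owned bundle is *enforced* if its owner is live. A bundle controlled by $z$ is enforced if $z$ is live and, when $z$ is an anchor, $x_z$ is also live.

If all fixed rows are present, a mismatch on a link of an enforced bundle always produces a forbidden entry or a conflict. For an owner, a controlling anchor and a controlling column, the respective base totals are at least $154+148$, $175+130$ and $80+222$.

**Lemma 6.1.** Consider a $2\times2$ submatrix without forbidden entries. Whether it is a conflict depends only on its nodes, its mismatches, and the guards and sides of its deviations. Every conflict is of one of the following kinds.

- **(B)** It contains a mismatch on a link of a bundle enforced by its nodes.
- **(C)** It consists of a guard $\nu$, a checker, and a positive and a negative anchor of $\nu$. The checker uses (G2) on both rows.
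- **(L)** It contains a tie or pin $h$ of a variable $p$, and its rows are anchors of $p$ or fixed rows.

If all deviations of a conflict (L) are along one guard $\mu$, then its other column belongs to $\mu$, and one of the following holds.

- **(L1)** Both rows are anchors of $\mu$, and at least one deviates. The conflict persists if the points move along their line and deviating pairs remain deviating.
- **(L2)** We have $h=y_a$ with $\mu\in a$, one row $r'$ belongs to $a$, and the other row $r$ is tied along $\mu$. From left to right, $r'\le h<r$, with the order reversed for a negative tie. Every such configuration is a conflict.

*Proof.* Write the tested quantity as $(f-f')(r)+(f'-f)(r')$. Base values are multiples of $0.1$, so corrections matter only when the base total is exactly $3\beta$. Since the other base values are integers, this requires three entries $\pm\beta$ and one zero. Both rows are then anchors. Ties are nonzero on anchors, and two guards never have opposite values $\pm\beta$ on one row. The columns are therefore a tie and a guard $\nu$ watching its variable.

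Let the tie have $\beta$ on a row displaced by $u(1,\mu)$, and $-\beta$ on a row displaced by $-u'(1,\mu')$. Here $0\le u,u'<M$, and they are not both zero. The exact total is
$$3\beta+\delta\left[u\big(\eta-(\nu-\mu)^2\big)+u'\big(\eta-(\nu-\mu')^2\big)\right].$$
It exceeds $\epsilon$ exactly when every nonzero displacement is along $\nu$. This proves the first assertion and gives (L2).

It remains to find the base totals above $\epsilon$. We go through the pairs of columns, omitting mirror images.

*1. No guard, and not two ties of one variable.* Two switches total at most $190+95$. A switch and a gadget column total at most $(95+\beta)+\beta$. Gadget columns of different variables total at most $128+128$. A pin and another gadget column of its variable total at most $(65+\beta)+133$. None of these is a conflict.

*2. Two ties of one variable.* Any conflict is of kind (L). We show that there is none when all deviations are along one guard $\mu$.

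Let $y$ be positive and $y'$ negative. Always $y'-y\le\beta+68$. Also $y-y'\le128$, unless both columns tie the row $r$. In that case $\mu$ lies on both their anchors, so $y'-y\le\beta+25$. A conflict then needs $(y-y')(r)=2\beta$, which means $y<r<y'$. A row with $y=-\beta$ lies strictly left of $y'$ and so has $y'=-51$. The mirror statement also holds. Thus $y'-y\le76$, and there is no conflict.

Let $y=y_a$ and $y'=y_{a'}$ both be positive. A difference $(y'-y)(r)>\beta+25$ requires that $y'$ ties $r$, with $\mu\in a'$ and $\mu\notin a$. The reverse difference is then at most $\beta+25$. A conflict therefore needs $(y'-y)(r)=2\beta$. So $r$ belongs to $a$, coincides with $y$, and lies right of $y'$. The reverse difference exceeds 98 only on a row $r'$ with $y'(r')=-\beta$. Such a row lies strictly left of $y$, and its pair is available for $a$. Hence $y(r')=-51$, and there is no conflict.

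*3. Two guards.* Differences are at most 148, with three exceptions:

- $\beta+51$, from (G1) and (G2);
- $154$, from an owner and a checker that mismatches the hub;
- $160$, from two centres of opposite signs on a test.

The second exception gives (B). In the third, the reverse difference is at most $\beta+35$, so there is no conflict. Otherwise both differences must equal $\beta+51$. By (W2), the same guard uses (G1) on both rows, which gives (C).

*4. A guard $\nu$ and a positive switch $x_a$.* Both differences are at most 124, with two exceptions. The difference $x_a-\nu$ may be 130 or 146 on $a$. The difference $\nu-x_a$ may be 175 on a mismatching hub or test that holds a bundle controlled by $a$. A conflict needs both exceptions. On a hub, this is (B). On a test, $\nu$ is a centre and cannot use (G2). It therefore has $-35$ on $a$, so $a$ controls its bundle. This is again (B).

*5. A guard $\nu$ not watching $p$, and a pin or positive tie $h$ of $p$.* We have $\nu-h\le124$. Also $h-\nu\le\beta+51$, except for the value 222 on $o_h$ when $\nu$ holds a bundle controlled by $h$. For such a guard, $\nu-h\le77$ with two exceptions. A mismatch on that bundle gives 80, which is (B). The values $\nu(r)=51$ and $h(r)=-68$ give 119, which is a conflict (L) with deviations along two different guards.

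*6. A guard $\nu$ watching $p$, and a pin $L$ of $p$.* Differences are at most $\beta+65$ on anchors of $p$, and at most 124 elsewhere. Both rows of a conflict must be anchors of $\nu$ in $p$, of opposite signs. The pin's values on them have magnitudes $51,51$, or $65$ and at least $40$. This is (L).

Suppose that all deviations are along $\mu$. If both rows are anchors of $\mu$, then $\nu=\mu$, because two lines share at most one point. This is (L1). Otherwise they are anchors of distinct guards $\mu,\mu'\in L$. The two rows and $L$ then form a 6-cycle through $\mu,\nu,\mu'$, which is impossible.

*7. A guard $\nu$ watching $p$, and a positive tie $y=y_a$ of $p$.* Differences are at most $2\beta$ on anchors of $p$, and at most 98 elsewhere. A total above $3\beta$ needs both differences above $\beta$. So $r$ is a negative anchor of $\nu$ with $y(r)>0$, and $r'$ is a positive anchor of $\nu$ with $y(r')<0$. This is (L).

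Suppose that all deviations are along $\mu$. If $\mu\in a$, then $r'$ belongs to $a$. Since $\nu$ lies on both $a$ and $r$, the row $r$ is not tied, so it is an anchor of $\mu$. If $\mu\notin a$, then $r$ is in a pair of $\mu$ available for $a$. Hence $\nu\notin a$, and $r'$ is also an anchor of $\mu$. In both cases $\nu=\mu$, and the table gives (L1). ∎

### 6.4. Counting the solutions

Call a set of rows and columns *valid* if it contains all fixed rows and has no forbidden entry and no conflict.

**Lemma 6.2.** Let $Z$ be a valid set in which all gadget nodes of $p$ are live. Consider its deviations in $p$.

- (a) No anchor of a live guard $\mu$ deviates along $\mu$. If the columns occupy at least two points, no row deviates along a live guard.
- (b) If at most one watcher of $p$ is dead, no row deviates along a live guard.

*Proof.* Let $\mu$ be a live watcher. We use two facts.

1. No anchor of $\mu$ deviates along $\mu$ from the pin through $\mu$. Together with any anchor of $\mu$ of the opposite sign, it would give a base total of at least $2\beta+65+40$.
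2. No column deviates along $\mu$ from elements of all six anchors of $\mu$. Two of them would give at least $2\beta+102$.

Suppose that the columns occupy at least two points, and that some deviation is along $\mu$. If the rows occupy one point, this contradicts the second fact. Otherwise, Lemma 4.2 puts all points on a line of slope $\mu$. By the first fact, the anchors of $\mu$ occupy one point. Some column differs from it, again contradicting the second fact.

Now suppose that all columns occupy one point. The first fact gives (a). For (b), suppose that a row $r$ deviates along $\mu$, say to the right. It is not an anchor of $\mu$. Among the pairs of $\mu$ available for $r$, choose one whose positive anchor $a$ contains no dead watcher of $p$. Let $r'$ be an element of $a$ in $Z$.

If $r'$ coincides with the columns, we have a conflict (L2). Otherwise it deviates along some $\mu'$, and (a) gives $\mu'\notin a$. Choose a pair of $\mu$ available for $r$ whose negative anchor $a'$ does not contain $\mu'$. The ties $y_a,y_{a'}$ have values $\beta,-68$ on $r$ and $-68,68$ on $r'$. The total $\beta+204$ is a conflict. ∎

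A *state* is a valid set that is maximal among the valid sets with the same live nodes.

**Lemma 6.3.** The number of states with a dead column node or a dead anchor is $O(N^{\ell-F/(400g)})$.

*Proof.* Fix the dead nodes, for which there are $O(1)$ choices, and let $Z$ be a state. For each bundle and each planar variable, we partition the values into $O(1)$ cells with this property: if $e\in Z$, and $e'$ is obtained by changing that value within its cell, then $Z\cup\{e'\}$ is valid. By maximality, $e'\in Z$. Within each node, $Z$ is then a union of products of cells. It suffices to count the choices of partitions.

*Bundles.* A bundle that is not enforced takes the one-cell partition, by Lemma 6.1. The links of an enforced bundle form two stars with adjacent centres. Its links between live nodes therefore form at most one component, whose elements all give the bundle the same value. Separate that value from the rest. There are $O(N^w)$ choices.

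*Planar variables.* Changing a point creates no mismatch, so only forbidden entries and conflicts (C) and (L) matter. If no row or no column of $Z$ holds $p$, use one cell.

Suppose that the rows, or the columns, occupy a single point. Take as cells that point, the $2t$ half-lines from it, and the rest. Changes within cells preserve the guards and sides of all deviations, so Lemma 6.1 applies. There are $O(N)$ choices.

Otherwise, Lemma 4.2 puts all points on a line, of slope $\mu$ say. Mark the leftmost and rightmost points used in $Z$ by each of the six anchors of $\mu$. For each of their ties, mark the rightmost point used by a node that it ties along $\mu$, or the leftmost for a negative tie. Take as cells the at most 18 marks, the gaps they leave on the line, and the rest of $P$. There are $O(N^{19})$ choices.

To check this partition, let $e$ and $e'$ lie in one gap. We turn any conflict containing $e'$ into a conflict in $Z$. If the position of $e'$ plays no part, replace it by $e$. The other cases are as follows.

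- In (C) or (L1), if $e'$ is an anchor, its node has two distinct marked points. Use one that differs from the column's point.
- In (C) or (L1), if $e'$ is a column, replace it by $e$. Replace any anchor at the point of $e$ by a marked element of the same node.
- In (L2), replace the two rows by the marked extremes. If $e'$ is the tie, also replace it by $e$. The order condition still holds, because the gap contains no mark.

*A dead gadget node or switch, or at least $d$ dead guards.* At least $d$ bundles are not enforced. The number of states is $O(N^{\ell-dw+18F})=O(N^{\ell-F})$.

*The remaining case.* All gadget nodes are live, and between 1 and $d-1$ guards are dead. Call $p$ *spoiled* if the incidence graph of $G$ has a path $\mu,a,\nu,a',\mu'$ in which $\mu,\mu'$ are dead and $a$ is an anchor of $p$. Two guards are joined by at most one path of length 4, so at most $d^2$ variables are spoiled.

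Suppose that $p$ is not spoiled and that its points lie on a line whose slope is a dead watcher $\mu$. We claim that this line and its complement are a suitable partition. A new conflict (L) would require $\mu$ to be live. In a new conflict (C), one row is an anchor of $\mu$ in $p$. If both rows are in $p$, the guard of the conflict is $\mu$, which is dead. Otherwise, by Lemma 6.2(a), the other row is an anchor of a dead guard, and $p$ is spoiled. This proves the claim. There are $O(N^{3/4})$ such lines.

By Lemma 6.2(a), every unspoiled variable now has $O(N)$ choices. If it has exactly one dead watcher, Lemma 6.2(b) puts all its points on a line of that slope, leaving $O(N^{3/4})$ choices. By (W1), the exponent of $N$ is at most
$$\ell+18d^2-\frac14\left(\frac F{84g}-d-d^2\right)\le\ell-\frac F{400g}$$
for large $w$. ∎

### 6.5. The lower bound

**Theorem 2.** *For every $c\ge1$ there are $\ell$ and $\gamma>0$ with the following property. Suppose that the maximal CHV biclusters with at least $minRow$ rows can be listed in time $O((q+1)^{1+\gamma}(nm)^c)$. Then a combinatorial reduction making one call to that algorithm detects $\ell$-cliques in time $O(N^{\ell-1/2})$. Under the combinatorial clique hypothesis, no combinatorial algorithm for perturbed CHV biclusters is therefore efficient, complete, correct and non-redundant.*

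*Proof.* Delete every row and column whose values do not form a clique in the input graph. Let $n_0$ be the number of remaining rows that are not fixed, and take $n_0+1$ copies of each fixed row. Set $minRow$ to the number of these copies plus the number of other row nodes.

Give a forbidden entry in position $(i,j)$ the value $10^4(ij+3nm)$. In a $2\times2$ submatrix, the alternating sum over any nonempty set of forbidden positions is a nonzero multiple of $10^4$. Every such submatrix is therefore a conflict. We have $n,m=O(N^{4b})$. After scaling, $\epsilon$ and the entries are integers of $O(\log N)$ bits.

At most $m$ maximal biclusters have a single column. Consider any other maximal bicluster with at least $minRow$ rows. It contains a copy of every fixed row, and hence all copies, so it is a valid set. Extend it to a state, allowing the deleted elements. By maximality, the bicluster is exactly the undeleted part of that state. Distinct biclusters thus give distinct states.

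Suppose that all column nodes and anchors are live in the bicluster. By Lemma 6.2(b), all its elements agree on each planar variable. All bundles are enforced, so hubs and tests agree with the owners and centres. Each non-fixed row node thus contributes at most one row, and the threshold forces all of them to be live. All elements now agree with one assignment. Every two variables share a node, so this assignment is a clique.

Conversely, a clique selects one element of each node, with no deviation and no mismatch. By Lemma 6.1 this is a bicluster. It has $minRow$ rows and extends to a maximal one with no dead node.

If there is no clique, Lemma 6.3 gives $q=O(N^{\ell-F/(400g)})=O(N^{\ell-(8c+1)b})$. With $\gamma=1/(2\ell)$, the enumerator then stops within time $O(N^{\ell-b+1/2})$. Run it for that long. Report a clique if it has not stopped, or if it has output a bicluster with no dead node. Building the matrix also takes time $O(N^{\ell-1/2})$. ∎

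## 7. Order-preserving submatrices

For OPSMs, the scheme of Lawler, Lenstra and Rinnooy Kan [12] succeeds, because inserting a column creates only polynomially many candidates.

**Proposition 1.** The maximal OPSMs with at least $minRow$ rows can be listed with polynomial delay and polynomial memory.

*Proof.* Assume $minRow\le n$. Let $\mathfrak B_j$ be the set of solutions for the first $j$ columns, so $\mathfrak B_1$ has one member. The *parent* of $(I,J)\in\mathfrak B_j$ is the member of $\mathfrak B_{j-1}$ obtained by completing $(I,J\setminus\{j\})$ greedily in a fixed order. Every $(I',J')\in\mathfrak B_{j-1}$ has a child: $(I',J'\cup\{j\})$ if this is an OPSM, and $(I',J')$ otherwise.

Let $l_1,\dots,l_k$ be an ordering of $J'$ along which the rows of $I'$ are non-decreasing. Add sentinel columns $l_0=-\infty$ and $l_{k+1}=+\infty$. For $0\le\alpha<\alpha'\le k+1$, the submatrix
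$$\big(\{i\in I':a_{il_\alpha}\le a_{ij}\le a_{il_{\alpha'}}\},\ \{l_1,\dots,l_\alpha,\,j,\,l_{\alpha'},\dots,l_k\}\big)$$
is an OPSM.

Consider a child $(I,J)$ with $j\in J$. Let $l_\alpha$ be the last column of $J\setminus\{j\}$ that is at most column $j$ on all of $I$, and let $l_{\alpha'}$ be the next one, using sentinels when needed. The corresponding candidate contains $(I,J)$, and so equals it by maximality.

The children are therefore found by testing $O(m^2)$ candidates for size, maximality and parent, and discarding duplicates among them. All leaves of the resulting tree lie in $\mathfrak B_m$. A depth-first traversal gives the stated bounds. ∎

## 8. Concluding remarks

The guarantee of RIn-Close_CVC extends to order-preserving submatrices. Under the stated hypotheses, it does not extend to three-way data, and combinatorial methods cannot extend it to perturbed coherent values.

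Two questions remain. The first is whether the lower bounds hold for $minRow=1$. The second is whether Theorem 2 extends to all algorithms. The usual tool for such an extension was the hyperclique hypothesis, which has recently been refuted [17, 18, 19], so another source of hardness would be needed.
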